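\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{How Many Moments Does It Take to Train a ReLU Gate\\ with a Constant Step Size?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmakar and Mukherjee proved that a label-gated variant of S.G.D., run with a suitable constant step size, recovers a ReLU gate on $\R^n$ at a linear rate if the inputs have four moments. We determine how many moments are needed. With one sample per step, the critical exponent is $2$ for arbitrary inputs with $n\ge2$, $2-1/n$ for one-hot inputs, and an explicit number $p_n=2-(1+o(1))\sqrt{8/(\pi n)}$ for rotation-invariant inputs. For i.i.d.\ symmetric coordinates it is $1$, in every dimension and for every mini-batch size.

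Thus linear convergence can survive when the population risk is infinite and the update has no mean. For i.i.d.\ symmetric coordinates with $p\in(1,2)$ moments, at least a fraction $p-1$ of the small step sizes converge, measured on a logarithmic scale, and this fraction is sharp. In contrast, for every $\nu<2$, a sufficiently ill-conditioned multivariate Student law with $\nu$ degrees of freedom makes every constant step size diverge.
\end{abstract}

\section{Introduction}

The single gate $x\mapsto\max\{0,w_*^\top x\}$ is the smallest model on which one can ask why stochastic training of a neural net works. Even here, many guarantees need Gaussian or symmetric inputs. Karmakar and Mukherjee \cite{KM} avoided such assumptions by changing one indicator in S.G.D.: a sample is used when its \emph{label} is positive, whatever the current prediction is. In the realizable case, their Theorem 3.1 says that if the active inputs span $\R^n$ and $\E\norm{x}^4<\infty$, then some constant step size reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

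The spanning condition is clearly necessary for this algorithm. The fourth moment is necessary for their proof, which tracks the mean squared error. But their conclusion is a statement in probability, and makes sense without any moments. So we ask:

\begin{center}
\emph{What is the least $p$ for which $\E\norm{x}^p<\infty$ guarantees that some constant step size works?}
\end{center}

One would guess $p=2$, since below it the expected update is undefined and there is no limiting flow to follow. We show that this guess is right in the worst case and wrong for three natural classes of inputs.

\subsection{A summary of our results}

Call the infimum of such $p$, over a class of input laws and with one sample per step, the \emph{critical exponent} of the class. We obtain the following values.

\begin{center}
\begin{tabular}{lll}
\hline
Inputs in $\R^n$ & Critical exponent & Does the endpoint suffice?\\
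\hline
arbitrary, or elliptical ($n\ge2$) & $2$ & yes\\
one-hot & $2-1/n$ & yes\\
rotation-invariant & $p_n$ (Definition \ref{def:main}) & yes\\
i.i.d.\ symmetric coordinates & $1$ & yes for $n=1$, open for $n\ge2$\\
\hline
\end{tabular}
\end{center}

\emph{Firstly,} in the short Section \ref{sec:two} we reduce the question to the sign of a Lyapunov exponent and record that two moments suffice. This part uses standard arguments.

\emph{Secondly,} Theorem \ref{thm:main} proves convergence below two moments. Its main tool is an analytic function of a \emph{complex} step size. The boundary phase of this function decides whether a real step size is stable, and the moment assumption bounds the logarithmic average of that phase from below.

\emph{Lastly,} Theorem \ref{thm:opt} shows that every entry of the table is optimal. In each counterexample the error grows exponentially at every step size. Three of the four are built from Student laws.

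\subsection{Comparison to concurrent literature}

The gap between mean-square and almost-sure stability is classical for the L.M.S.\ filter \cite{BAN,NS}. It also underlies the work on heavy-tailed S.G.D.\ iterates \cite{GSZ,HM,DM}, which uses the same Lyapunov exponent as we do. The critical step size for second-moment stability of a linear neuron is computed in \cite{Val}.

A large literature treats stochastic gradients of infinite variance, for example \cite{Wang} and, recently, \cite{GKS,Liu,LLWW,LLRW}. To our knowledge, these convergence results need an integrable stochastic gradient. For the squared loss this means $\E\norm{x}^2<\infty$, so our results concern the range below theirs. We know of no earlier convergence theorem for the unnormalized constant-step iteration that assumes only a moment of order less than two.

Robust algorithms for a ReLU gate, such as \cite{DPT,JNR}, work with rescaled or unit-norm inputs. Rescaling each sample removes the moment question altogether. Our thresholds are therefore properties of the plain update, and they do not limit other estimators.

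Several of our tools are borrowed. The one-step formula for the Lyapunov exponent of isotropic matrices is in \cite{CN}. The exponential representation of analytic self-maps of the half-plane is in \cite{AD}. Lemma \ref{lem:phase} is a relative of the $\cos\pi\rho$ theorem for entire functions and of its density version \cite{Barry}. Replacing a Cauchy variable by $\sqrt{-1}$ is the device of Lloyd \cite{Lloyd}, used here as a subharmonicity bound in the manner of Herman \cite{Herman}.

\section{Re-analyzing the label-gated algorithm}\label{sec:two}

We study Algorithm 2 of \cite{KM} with uncorrupted labels.

\begin{algorithm}[H]
\caption{Label-gated mini-batch S.G.D.\ \cite{KM}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a step size $\eta>0$, a batch size $b$ and a starting point $w_1\in\R^n$
\For{$t=1,2,\ldots$}
\State Draw fresh i.i.d.\ inputs $x_{t_1},\ldots,x_{t_b}$, with labels $y_{t_i}=\max\{0,w_*^\top x_{t_i}\}$
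\State $w_{t+1}:=w_t+\frac{\eta}{b}\sum_{i=1}^b\ind{y_{t_i}>0}\,(y_{t_i}-w_t^\top x_{t_i})\,x_{t_i}$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, $\norm{x}$ has a finite moment of some positive order. We also assume that the active inputs span $\R^n$, meaning that $\P[w_*^\top x>0,\ v^\top x\ne0]>0$ for every $v\neq0$. Put
\[
H_t=\frac1b\sum_{i=1}^b\ind{w_*^\top x_{t_i}>0}\,x_{t_i}x_{t_i}^\top,\qquad A_t=I-\eta H_t,\qquad \Pi_t=A_t\cdots A_1 .
\]
Then $w_{t+1}-w_*=\Pi_t(w_1-w_*)$. The $A_t$ are i.i.d.\ with $\E\log^+\norm{A_1}<\infty$, so the Furstenberg--Kesten theorem \cite{FK} gives
\begin{equation}\label{eq:FK}
\gamma(\eta):=\inf_t\frac{\E\log\norm{\Pi_t}}{t}=\lim_t\frac{\E\log\norm{\Pi_t}}{t}\overset{\rm a.s.}{=}\lim_t\frac{\log\norm{\Pi_t}}{t}\ \in[-\infty,\infty).
\end{equation}
We call $\eta$ \emph{convergent} if $\gamma(\eta)<0$ and \emph{divergent} if $\gamma(\eta)>0$. The next lemma justifies these names. Its part (a) is the conclusion of \cite[Theorem 3.1, Case I]{KM}.

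\begin{lemma}\label{lem:lyap}
\emph{(a)} If $\eta$ is convergent, then from every $w_1$ we have $\P[\norm{w_T-w_*}\le\epsilon]\ge1-\delta$ after $T=O\big(\log(2+\frac{\norm{w_1-w_*}}{\epsilon\delta})\big)$ iterations. The constant depends on the input law, $w_*$, $b$ and $\eta$.

\emph{(b)} If $\eta$ is divergent, then from Lebesgue-almost every $w_1$, almost surely $\frac1t\log\norm{w_t-w_*}\to\gamma(\eta)>0$.

\emph{(c)} We have $\gamma(\eta)\ge\frac1n\E\log|\det A_1|$, and
\[
\inf_{\norm v=1}\E\log\norm{A_1v}\le\gamma(\eta)\le\sup_{\norm v=1}\E\log\norm{A_1v}.
\]
\end{lemma}

\begin{theorem}[\textbf{Two moments suffice}]\label{thm:two}
Suppose $\E\norm x^2<\infty$, and let $\lambda_1=\lambda_{\min}(\E H_1)>0$. For every $b$ and all sufficiently small $\eta$, we have $\gamma(\eta)\le-\eta\lambda_1/4$.
\end{theorem}

Both proofs are in Appendix \ref{app:two}.

\section{Learning a ReLU gate from inputs of infinite variance}\label{sec:main}

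Consider $n=b=1$. An active sample multiplies the error by $1-\tau$, where $\tau=\eta x^2$. This helps if $\tau<2$ and hurts if $\tau>2$. With finite variance, the harmful samples become negligible as $\eta\to0$. If instead $x^2$ has a power tail of index $a<1$, both effects have order $\eta^a$, and their balance is
\[
\int_0^\infty\log|1-\tau|\,\tau^{-a-1}\,d\tau=\frac\pi a\cot(\pi a).
\]
The sign changes at $a=1/2$, that is, at one moment of $x$. Two difficulties remain. A moment bound gives no regularity of the tail, and for $n\ge2$ the matrices $A_t$ need not commute.

\begin{definition}\label{def:main}
For $E\subset(0,\infty)$ let $\mu(E)=\int_E d\eta/\eta$. The \emph{lower logarithmic density} of $E$ is
\[
\liminf_{\epsilon\to0}\ \mu(E\cap[\epsilon,1])/\log(1/\epsilon).
\]
Let $\omega$ be uniform on the unit sphere of $\R^n$. We set $p_n=2a_n$, where $a_n$ is the unique root in $(0,1)$ of
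\[
F_n(a):=\E\Big[|\omega_1|^a\cos\Big(a\big(\tfrac\pi2+\arcsin|\omega_1|\big)\Big)\Big].
\]
\end{definition}

\begin{theorem}[\textbf{Linear convergence below two moments. Proof in Appendix \ref{app:main}}]\label{thm:main}
\leavevmode

\textbf{Case I: i.i.d.\ coordinates, any $b$.} Suppose the coordinates of $x$ are i.i.d.\ and symmetric, $\P[w_*^\top x=0,\,x\ne0]=0$, and $\E\norm x^p<\infty$ for some $p\in(1,2)$. Then the convergent step sizes have lower logarithmic density at least $p-1$.

\textbf{Case II: rotation-invariant inputs, $b=1$.} The number $p_n$ is well defined. It satisfies $p_1=1$, $1<p_n<2$ for $n\ge2$, and $p_n=2-(1+o(1))\sqrt{8/(\pi n)}$. If the law of $x$ is orthogonally invariant and $\E\norm x^{p_n}<\infty$, then the convergent step sizes have positive measure.

\textbf{Case III: one-hot inputs, any $b$.} Suppose $x$ has at most one nonzero coordinate almost surely, and $\E\norm x^p<\infty$ for some $p\in[2-1/n,2)$. Then the convergent step sizes in $(0,1]$ have infinite $\mu$-measure, and lower logarithmic density at least $1-n(2-p)$.
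\end{theorem}

\begin{remark}
\textbf{(a)} The condition on $w_*$ in Case I holds for almost every $w_*$. It holds for every $w_*\neq0$ if the coordinates have no atoms.

\textbf{(b)} Case I gives a way to choose the step size without knowing the law. If $\log\eta$ is uniform on $[\log\epsilon,0]$, then $\eta$ is convergent with probability at least $p-1-o(1)$ as $\epsilon\to0$.

\textbf{(c)} Case III with $n=1$ says that a finite mean suffices for every scalar input law.

\textbf{(d)} Suppose $x$ is symmetric and $\P[w_*^\top x=0,\,x\ne0]=0$. Since $xx^\top$ is even in $x$,
\begin{equation}\label{eq:coin}
\ind{w_*^\top x>0}\,xx^\top\overset{d}{=}\alpha\,xx^\top,\qquad\alpha\sim{\rm Bernoulli}(1/2)\text{ independent of }x.
\end{equation}
For $b=1$, deleting the idle steps doubles $\gamma$ and leaves ordinary S.G.D.\ for noiseless least squares. So for symmetric inputs our thresholds hold for that algorithm too.

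\textbf{(e)} Convergence transfers locally to true S.G.D.\ on the gate, which uses $\ind{w_t^\top x>0}$. Suppose $\eta$ is convergent and $\E\log(\norm x/|w_*^\top x|)<\infty$. By \eqref{eq:FK} and Borel--Cantelli, $Z=\sup_{t,i}\norm{\Pi_{t-1}}\norm{x_{t_i}}/|w_*^\top x_{t_i}|$ is almost surely finite. If $\norm{w_1-w_*}<1/Z$, the two indicators always agree. Hence the two trajectories are identical with probability tending to $1$ as $w_1\to w_*$.
\end{remark}

\subsection{Optimality of Theorems \ref{thm:two} and \ref{thm:main}}

By the \emph{Student law} with $\nu$ degrees of freedom and scatter $\Sigma$ we mean the law of $\Sigma^{1/2}g/\chi_\nu$, where $g\sim\mathcal N(0,I)$ is independent of $\chi_\nu$. We omit the customary factor $\sqrt\nu$, which only rescales $\eta$. This law has a finite $p$-th moment exactly when $p<\nu$.

\begin{theorem}[\textbf{Divergence at every step size. Proof in Appendix \ref{app:opt}}]\label{thm:opt}
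\leavevmode

\textbf{Case I: i.i.d.\ coordinates, any $b$.} If the coordinates are independent Student variables with $\nu\le1$, then every $\eta$ is divergent.

\textbf{Case II: rotation-invariant inputs, $b=1$.} For the Student law with $\Sigma=I$ and $\nu\le p_n$, every $\eta$ is divergent. If $\nu<p_n$ and $w_1\ne w_*$, then $\inf_t\norm{w_t-w_*}>0$ almost surely, even if each step size is chosen as an arbitrary function of the past.

\textbf{Case III: one-hot inputs, $b=1$.} For every $p<2-1/n$ there is a one-hot law with $\E\norm x^p<\infty$ for which every $\eta$ is divergent. For $n=1$, $1\le p<2$ and $0<d<2-p$, there is a symmetric law with $\E|x|^p<\infty$ whose divergent step sizes have lower logarithmic density at least $d$.

\textbf{Case IV: elliptical inputs, $b=1$.} For every $n\ge2$ and $0<\nu<2$ there is $\sigma_0>0$ with the following property. For the Student law with $\Sigma={\rm diag}(1,\ldots,1,\sigma)$ and $0<\sigma\le\sigma_0$, every $\eta$ is divergent.
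\end{theorem}

The second part of Case III shows that the density $p-1$ cannot be improved. For $p>1$, that law has both convergent and divergent step sizes arbitrarily close to $0$. So lowering the step size can destroy convergence, and can do so infinitely often.

Case IV comes from feedback between directions. Large samples move error from the weak last coordinate into the strong ones, and later samples return it with a random sign. A random sign replaces $\log|1-\tau|$ by $\frac12\log|1-\tau^2|$, whose integral against $\tau^{-a-1}$ is positive for \emph{every} $a<1$.

\subsection{Demonstration on Student inputs}

For Student laws the tails are regular, and we can say more about small step sizes.

\begin{corollary}[\textbf{Proof in Appendix \ref{app:cor}}]\label{cor}
Let $b=1$ and $0<\nu<2$. Put $\nu_c=1$ for independent Student coordinates, and $\nu_c=p_n$ for the Student law with $\Sigma=I$. If $\nu>\nu_c$, all sufficiently small step sizes are convergent. If $\nu\le\nu_c$, all step sizes are divergent.
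\end{corollary}

Numerically, $p_2\approx1.25$. The two laws in the corollary have the same coordinate marginals. Yet at $\nu=1.9$, say, small steps converge for the first law in every dimension, while no step converges for the second once $n$ is large.

\section{Conclusion}

The fourth moment in the realizable guarantee of \cite{KM} can be lowered to the second in general, and to no smaller power. Below two moments, the outcome depends on the directions in which the large inputs point.

Several cases remain open. We have not settled the endpoint $p=1$ for i.i.d.\ coordinates with $n\ge2$. The other three rows of our table are proved sharp only for $b=1$. Theorem \ref{thm:main} gives no rate that is uniform over input laws, and it does not cover poisoned labels.

\appendix

\section{Proofs of Section \ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
(a) Pick $N$ with $\E\log\norm{\Pi_N}<0$. As $s\downarrow0$, $(\norm{\Pi_N}^s-1)/s$ decreases to $\log\norm{\Pi_N}$, and it is integrable for small $s$. So $\E\norm{\Pi_N}^s<1$ for some $s>0$. Independence and submultiplicativity give $\E\norm{\Pi_t}^s\le Ce^{-ct}$ with $c>0$. Now apply Markov's inequality.

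(b) Let $\omega$ be a uniform unit vector independent of the data, and let $v_t$ be a top right singular vector of $\Pi_t$. Then
\begin{equation}\label{eq:sandwich}
|v_t^\top\omega|\,\norm{\Pi_t}\le\norm{\Pi_t\omega}\le\norm{\Pi_t},\qquad v_t^\top\omega\overset d=\omega_1 .
\end{equation}
Since $\P[|\omega_1|<t^{-2}]=O(t^{-2})$, Borel--Cantelli gives $\frac1t\log\norm{\Pi_t\omega}\to\gamma$ almost surely. The claim follows by Fubini.

(c) The first bound follows from $\norm{\Pi_t}^n\ge|\det\Pi_t|$. Since $\E\log|\omega_1|$ is finite, \eqref{eq:sandwich} gives $\gamma=\lim\frac1t\E\log\norm{\Pi_t\omega}$. Conditioning on the past, one step at a time, gives the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\norm v=1$ and $H=H_1$. If $\eta\norm H\le1$, then $\eta^2H^2\preceq\eta H$, so $\log\norm{A_1v}\le-\frac\eta2v^\top Hv$. Otherwise we use $\log\norm{A_1v}\le\eta\norm H$. Hence
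\[
\E\log\norm{A_1v}\le-\tfrac{\eta}{2}\lambda_1+\tfrac{3\eta}2\,\E\big[\norm H\ind{\eta\norm H>1}\big].
\]
The last expectation tends to $0$ with $\eta$, and Lemma \ref{lem:lyap}(c) applies.
\end{proof}

\section{Proofs of Section \ref{sec:main}}

We use the two scalar lemmas of Appendix \ref{app:scalar}, with the notation
\[
\M_a[k]=\int_0^\infty k(\tau)\,\tau^{-a-1}d\tau,\qquad \ell_s(r)=\frac{r^s-1}{s},\qquad\ell_0=\log .
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Case I]
By Theorem \ref{thm:two} we may assume that the coordinates have infinite variance. Write $H_t=D_t+O_t$, where $D_t$ is the diagonal part. By \eqref{eq:coin}, all diagonal entries have the law of one variable $X\ge0$, with $\E X^{p/2}<\infty=\E X$. Distinct coordinates are independent and integrable, so $\E\norm{O_t}<\infty$.

Fix $d<p-1$. Lemma \ref{lem:phase}(b) gives $s\in(0,p/2)$, $c>0$ and a set of step sizes, of lower logarithmic density at least $d$, on which
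\begin{equation}\label{eq:robust}
\E|1-\eta X|^s\le1-c\,h,\qquad h=h(\eta):=\E(1+\eta X)^s-1 .
\end{equation}
It suffices to show that every small enough $\eta$ satisfying \eqref{eq:robust} is convergent. As $\eta\to0$ we have $h\to0$. We also have $h/\eta\to\infty$, by Fatou's lemma and $\E X=\infty$.

Choose $K$ with $ne^{-cK}\le1/2$ and put $N=\lceil K/h\rceil$. For small $\eta$ we have $Nh\le K+1$, and so $N\eta\to0$. The diagonal product $\Pi_N^D=\prod_{t\le N}(I-\eta D_t)$ satisfies
\[
\E\norm{\Pi_N^D}^s\le n(1-ch)^N\le1/2 .
\]
Let $M_t=1+\eta\,{\rm tr}H_t$, which bounds both $\norm{A_t}$ and $\norm{I-\eta D_t}$. The function $r\mapsto(1+r)^s-1$ is subadditive, so $\E M_t^s\le1+nh$. Thus $W=\prod_{t\le N}M_t^s$ has $\E W\le e^{n(K+1)}$. Telescoping gives
\[
\norm{\Pi_N-\Pi_N^D}^s\le WV^s,\qquad V=\sum_{t\le N}\eta\norm{O_t}/M_t .
\]
By independence over $t$ and $M_t^{s-1}\le1\le\E M_t^s$, we have $\E[WV]\le N\eta\,\E\norm{O_1}\,\E W$. H\"older's inequality now yields
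\[
\E[WV^s]\le(\E W)^{1-s}(\E[WV])^s\le e^{n(K+1)}\big(N\eta\,\E\norm{O_1}\big)^s\to0 .
\]
Therefore $\E\norm{\Pi_N}^s\le\frac12+o(1)<1$. Jensen's inequality and \eqref{eq:FK} give $\gamma(\eta)<0$.
\end{proof}

\begin{proof}[Case II]
Let $\Theta=\arccos|\omega_1|$, and define
\[
\rho(\tau)=\norm{(I-\tau\omega\omega^\top)e_1}=\sqrt{1+(\tau^2-2\tau)\omega_1^2}=\big|1+\tau\cos\Theta\,e^{i(\pi-\Theta)}\big|,\qquad k_n(\tau)=\E\log\rho(\tau).
\]
The function $k_n$ is negative on $(0,2)$ and positive on $(2,\infty)$. Since $\min\{1,|1-\tau|\}\le\rho\le1+\tau$, the integrals below converge absolutely for $0<a<1$. Lemma \ref{lem:mellin}(a) gives
\[
\M_a[k_n]=\frac{\pi}{a\sin\pi a}\,F_n(a).
\]
The derivative of $2^a\M_a[k_n]$ in $a$ is $-2^a\M_a[k_n(\tau)\log(\tau/2)]<0$. Also $F_n(1)=-1/n$, and $F_n(1/2)\ge0$ with equality only for $n=1$. So $F_n$ has a unique root $a_n$ in $(0,1)$, lying in the stated range. Moreover, $\M_a[k_n]$ is positive for $a<a_n$ and negative for $a>a_n$.

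For the asymptotics, take $a=1-c/\sqrt n$ with $c>0$ fixed. Then
\[
n^{(1+a)/2}F_n(a)=\E\Big[|\sqrt n\,\omega_1|^a\sqrt n\,\sin\Big(\frac{\pi c}{2\sqrt n}-a\arcsin|\omega_1|\Big)\Big].
\]
The integrand is $O(1+n\omega_1^2)$. The variable $\sqrt n\,\omega_1$ has fourth moment at most $3$ and converges in law to a standard Gaussian $g$. So the expectation tends to $\E[|g|(\pi c/2-|g|)]=c\sqrt{\pi/2}-1$. Hence $\sqrt n(1-a_n)\to\sqrt{2/\pi}$.

By invariance and \eqref{eq:coin}, $\E\log\norm{A_1v}$ is the same for all unit vectors $v$. Lemma \ref{lem:lyap}(c) therefore gives
\begin{equation}\label{eq:iso}
\gamma(\eta)=\tfrac12\,\E\,k_n(\eta\norm x^2).
\end{equation}
By Fubini, $\M_a[\gamma]=\frac12\E\norm x^{2a}\cdot\M_a[k_n]$ for $0<a\le a_n$. This is positive for $a<a_n$, so $\gamma$ is not zero almost everywhere. It vanishes at $a=a_n$, so $\gamma<0$ on a set of positive measure.
\end{proof}

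\begin{proof}[Case III]
Here $H_1={\rm diag}(X_1,\ldots,X_n)$ with $\E X_j^{p/2}<\infty$. No $X_j$ vanishes almost surely, by the spanning assumption. The law of large numbers gives $\gamma(\eta)=\max_j\E\log|1-\eta X_j|$. Apply Lemma \ref{lem:phase}(a) to each $X_j$ and take a union bound. We obtain
\[
\mu\big(\{\gamma<0\}\cap[\epsilon,1]\big)-\big(1-n(2-p)\big)\log(1/\epsilon)\to+\infty,
\]
which implies both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}

For a Student law we put $a=\nu/2$ and write $x=\sqrt R\,\Sigma^{1/2}\omega$. Here $R=\chi_n^2/\chi_\nu^2$ is independent of $\omega$, with density
\begin{equation}\label{eq:R}
c_R\,r^{-a-1}\psi(r),\qquad\psi(r)=\big(r/(1+r)\big)^{a+n/2}.
\end{equation}

\begin{proof}[Case I]
Let $\zeta$ be standard Cauchy. The Poisson formula gives $\E\log|\zeta-z|=\log|i-z|$ when ${\rm Im}\,z\le0$. When ${\rm Im}\,z>0$, the expectation is $\log|i-\bar z|\ge\log|i-z|$. By factoring, $\E\log|P(\zeta)|\ge\log|P(i)|$ for every complex polynomial $P$. Applying this to one variable at a time gives $\E\log|P(\zeta_1,\ldots,\zeta_m)|\ge\log|P(i,\ldots,i)|$ for independent Cauchy variables.

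A Student variable with $\nu\le1$ is a Cauchy variable times an independent positive scale. Indeed, for $\nu<1$ we have $\chi^2_\nu\overset d=B\chi_1^2$, with an independent $B\sim{\rm Beta}(\frac\nu2,\frac{1-\nu}2)$. Condition on the coins $\alpha_j$ of \eqref{eq:coin} and on the vector $S_j$ of scales of each sample $j$ in the batch. Then $\det A_1$ is a polynomial in $nb$ independent Cauchy variables. Substituting $x_j=iS_j$ gives
\[
\E\log|\det A_1|\ge\E\log\det\Big(I+\frac\eta b\sum_{j=1}^b\alpha_jS_jS_j^\top\Big)>0 .
\]
Lemma \ref{lem:lyap}(c) finishes the proof.
\end{proof}

\begin{proof}[Case II]
For $\nu\le p_n$ we have $\M_a[k_n]\ge0$. So \eqref{eq:iso} and Lemma \ref{lem:mellin}(c) give $\gamma(\eta)>0$ for all $\eta$.

Now let $\nu<p_n$. For $0<s\le1/2$, put $k^{(s)}(\tau)=\E[1-\rho(\tau)^{-s}]/s$. This function has the same signs as $k_n$, satisfies $\M_a[|k^{(s)}|]<\infty$, and increases to $k_n$ as $s\downarrow0$. Hence $\M_a[k^{(s)}]>0$ for some $s$. Lemma \ref{lem:mellin}(c) then gives $\E\norm{A_1v}^{-s}\le1$ for all $\eta$ and all unit vectors $v$. So $\norm{w_t-w_*}^{-s}$ is a nonnegative supermartingale whenever the step sizes depend only on the past. It is therefore almost surely bounded.
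\end{proof}

\begin{proof}[Case III]
Fix $1\le p<2$ and $0<d<2-p$. We construct $L,z_0>1$ and a variable $X>0$ with $\E X^{p/2}<\infty$ such that
\begin{equation}\label{eq:windows}
m(\eta):=\E\log|1-\eta X|>0\quad\text{on}\quad\bigcup_{k\in\mathbb Z}[z_0L^{-k},\,z_0L^{-k+d}].
\end{equation}
Choose $a\in(p/2,1)$ and $a'\in(0,1/2)$ with $d(1-a')<1-a$. Let $X=L^JU$, where $J$ and $U$ are independent, $\P[J=j]\propto L^{-ja}$ for $j\ge1$, and $U$ has density proportional to $r^{-a'-1}$ on $[1/L,1]$. Then $\E X^{p/2}<\infty$, and $m(\eta)$ is a positive multiple of
\[
\sum_{j\ge1}L^{-ja}\,Q(\eta L^j),\qquad Q(z)=z^{a'}\int_{z/L}^z\log|1-\tau|\,\tau^{-a'-1}d\tau .
\]
The last integrand is negative on $(0,2)$ and positive afterwards. Its integral over $(0,\infty)$ is $2c:=\frac\pi{a'}\cot\pi a'>0$. Fix $z_0>2$, independent of $L$, such that its integral over $(0,z_0)$ is at least $c$. Then
\[
Q(z)\ge-4z\ \ (z\le\tfrac12),\qquad Q(z)\ge cz^{a'}\ \ (z_0\le z\le2L),\qquad Q(z)>0\ \ (z\ge z_0).
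\]
Let $\eta=zL^{-k}$ with $z_0\le z\le z_0L^d$. Take $L$ so large that $z_0L^d\le L/2$ and $L^{1-a}\ge2$. All terms with $j\ge k$ are positive, which settles $k\le1$. For $k\ge2$ the sum is at least
\[
L^{-ka}\Big(cz^{a'}-4z\sum_{l\ge1}L^{-l(1-a)}\Big)\ge L^{-ka}z^{a'}\Big(c-8z_0L^{d(1-a')-(1-a)}\Big).
\]
This is positive for large $L$, which proves \eqref{eq:windows}.

The scalar law $x=\pm\sqrt X$, with a fair sign, gives the second claim. The first claim for $n=1$ follows from Case I. For $n\ge2$ we may assume $p\ge1$ and take $d=1/n$. Let $x=\pm(L^{l/n}X)^{1/2}e_l$, with $l$ uniform on $\{1,\ldots,n\}$, and let $w_*$ have no zero coordinate. Then $\gamma(\eta)=\frac1{2n}\max_l m(\eta L^{l/n})$. For every $\eta$, one of the points $\eta L^{l/n}$ lies in the set in \eqref{eq:windows}.
\end{proof}

\begin{proof}[Case IV]
By \eqref{eq:coin} we may delete the idle steps, so that $A_t=I-\eta x_tx_t^\top$. All constants $c,C,c_j,C_0$ below are positive and depend only on $n$ and $\nu$. Write $\omega=(\omega',\omega_n)$ and
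\[
\phi(z)=\E\log|1-zR|\qquad(z\in\R).
\]
By Lemma \ref{lem:mellin}(b), $\phi$ is continuous and $\E\big|\log|1-zR|\big|\le C|z|^a$. Since $n\ge2$, the density of $R$ is bounded. It follows that $\phi(z)\ge\log|z|-C$, and that $\E\log^-|1-zR|$ is bounded uniformly in $z$.

\emph{Step 1: large step sizes.} We have $\E\log|\det A_1|=\E\,\phi\big(\eta(\norm{\omega'}^2+\sigma\omega_n^2)\big)$. The function $\phi$ is bounded below and tends to $+\infty$, and $\P[\norm{\omega'}^2\ge1/2]>0$. So there is $\eta_0\ge1$, independent of $\sigma$, above which every $\eta$ is divergent. From now on we assume
\[
\eta\le\eta_0,\qquad\sigma\le\sigma_0:=1/(16M\eta_0),
\]
where $M>1$ will be chosen in Step 5.

\emph{Step 2: a random sign is expansive.} We claim that
\begin{equation}\label{eq:sym}
\tfrac12\big(\phi(\beta+z)+\phi(\beta-z)\big)\ge c_0\min\{|z|,1\}^a-C_0\beta^a\qquad(\beta\ge0,\ z\in\R).
\end{equation}
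For $z>0$ and $0\le h\le1/2$, put
\[
\Psi(z,h)=\frac{\phi(z(1+h))+\phi(-z(1-h))}{2\min\{z,1\}^a}.
\]
By Lemma \ref{lem:mellin}(b), $\Psi$ extends continuously to $z=0$. It tends to $+\infty$ as $z\to\infty$, uniformly in $h$. The function $\log|1-\tau^2|$ changes sign once, and
\[
\M_a\big[\log|1-\tau^2|\big]=\frac{\pi(1+\cos\pi a)}{a\sin\pi a}>0 .
\]
So Lemma \ref{lem:mellin}(b,c) gives $\Psi(z,0)>0$ for all $z\ge0$. By compactness, there is $h_0>0$ such that $\Psi\ge c_0$ whenever $h\le h_0$. This proves \eqref{eq:sym} for $\beta\le h_0|z|$. For $|z|<\beta/h_0$, it follows from $|\phi(z)|\le C|z|^a$ by taking $C_0$ large.

\emph{Step 3: the drift of the last coordinate.} Write $\Pi_te_n=q_t\,(\sqrt\sigma\,u_t,\,1)$ with $u_t\in\R^{n-1}$, so that $q_0=1$ and $u_0=0$. One step acts by
\[
q^+=q\,(1-\sigma\tau\zeta\omega_n),\qquad u^+=\frac{u-\tau\zeta\omega'}{1-\sigma\tau\zeta\omega_n},\qquad\text{where }\tau=\eta R,\quad\zeta=u^\top\omega'+\omega_n .
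\]
Since $R$ has a density, $q_t\ne0$ almost surely. We use the symmetry $\omega'\mapsto-\omega'$, the bound \eqref{eq:sym} and $\eta\sigma M\le1$ to get
\begin{equation}\label{eq:drift}
\E\big[\log|q^+/q|\ \big|\ u\big]=\E\,\phi\big(\eta\sigma(\omega_n^2+\omega_nu^\top\omega')\big)\ge(\eta\sigma)^a\big(c_1\min\{\norm u,M\}^a-C_0\big),
\end{equation}
with $c_1=c_0\E|\omega_1\omega_n|^a$.

\emph{Step 4: $\norm{u_t}$ is often large.} Fix $Y\in[1,M]$, and let $f(u)=\min\{1,(\norm u/Y-1)_+\}$.

Suppose first that $\norm u\le Y$, so $f(u)=0$. Let $\hat u$ be the direction of $u$, or any unit vector if $u=0$. Consider the event
\[
\omega_n\ge\tfrac12,\qquad\hat u^\top\omega'\ge\tfrac12,\qquad\tau\ge32Y .
\]
By \eqref{eq:R} and $\eta\le\eta_0$, it has probability at least $c(\eta/Y)^a$. On this event $z:=\tau\zeta\ge16Y(1+\norm u)$, and hence
\[
\norm{u^+}\ge\frac{z/2-\norm u}{1+\sigma z}\ge\frac1{4(1/z+\sigma)}\ge2Y .
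\]
So $\E[f(u^+)\mid u]-f(u)\ge c(\eta/Y)^a$.

Suppose next that $\norm u>Y$, so $|\zeta|\le2\norm u$. Put $r=\min\{\norm u,2Y\}$. For $\tau\le1/2$,
\[
\norm{u^+}\ge\frac{(1-2\tau)\norm u}{1+2\sigma\tau\norm u}\ge\frac{(1-2\tau)\,r}{1+2\sigma\tau r}\ge(1-3\tau)\,r .
\]
Thus $f(u^+)-f(u)\ge-\min\{6\tau,1\}$ for every $\tau$. By Lemma \ref{lem:mellin}(b), $\E[f(u^+)\mid u]-f(u)\ge-C\eta^a$.

Let $P_T(Y)=\frac1T\sum_{t<T}\P[\norm{u_t}>Y]$. Summing the two estimates over $t<T$ and using $0\le f\le1$ gives
\[
1/T\ge c(\eta/Y)^a\big(1-P_T(Y)\big)-C\eta^aP_T(Y).
\]
Hence $\liminf_TP_T(Y)\ge c_2Y^{-a}$, where $c_2=c/(c+C)$ does not depend on $\eta$, $\sigma$ or $M$.

\emph{Step 5: conclusion.} By Fatou's lemma,
\[
\liminf_T\frac1T\sum_{t<T}\E\min\{\norm{u_t},M\}^a\ge\int_1^MaY^{a-1}\,c_2Y^{-a}\,dY=ac_2\log M .
\]
Since $\norm{\Pi_T}\ge|q_T|$, summing \eqref{eq:drift} gives $\gamma(\eta)\ge(\eta\sigma)^a(ac_1c_2\log M-C_0)$. We choose $M$ to make the bracket positive. Then every $\eta\le\eta_0$ is divergent as well.
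\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
Divergence is contained in Theorem \ref{thm:opt}. Let $\nu>\nu_c$ and $a=\nu/2$. For $\Sigma=I$, equation \eqref{eq:iso} and Lemma \ref{lem:mellin}(b) give $\eta^{-a}\gamma(\eta)\to\frac12c_R\M_a[k_n]<0$.

For independent coordinates, $\M_a[\ell_s(|1-\tau|)]$ decreases to $\frac\pi a\cot\pi a<0$ as $s\downarrow0$. Fix $s\in(0,a)$ for which it is negative. Apply Lemma \ref{lem:mellin}(b), with $n=1$ in \eqref{eq:R}, to $\ell_s(|1-\tau|)$ and to $\ell_s(1+\tau)$. This shows that \eqref{eq:robust} holds, with a fixed $c>0$, for all small $\eta$. The proof of Theorem \ref{thm:main}, Case I, then applies.
\end{proof}

\section{Estimates for two scalar integrals}\label{app:scalar}

\begin{lemma}\label{lem:mellin}
Let $0<a<1$, let $R$ have the density \eqref{eq:R}, and suppose $\M_a[|k|]<\infty$.

\emph{(a)} For $r\ge0$ and $|\theta|\le\pi$, we have $\M_a\big[\log|1+\tau re^{i\theta}|\big]=\dfrac{\pi r^a\cos a\theta}{a\sin\pi a}$.

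\emph{(b)} The function $\eta^{-a}\E k(\eta R)$ is bounded and continuous on $(0,\infty)$, and tends to $c_R\M_a[k]$ as $\eta\to0$.

\emph{(c)} Suppose $k\le0$ on $(0,\tau_0)$, $k>0$ on $(\tau_0,\infty)$ and $\M_a[k]\ge0$. Then $\E k(\eta R)>0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
For $z>0$, integration by parts and Euler's beta integral give $\M_a[\log(1+\tau z)]=\pi z^a/(a\sin\pi a)$. Continue analytically to $|\arg z|<\pi$ and take real parts. The case $|\theta|=\pi$ follows by dominated convergence, since $|1-\tau r|\le|1+\tau re^{i\theta}|\le1+\tau r$. This proves (a).

A change of variables gives $\eta^{-a}\E k(\eta R)=c_R\M_a[k(\tau)\psi(\tau/\eta)]$, and $\psi$ increases strictly and continuously from $0$ to $1$. Part (b) follows by dominated convergence. Under the assumptions of (c), $\M_a[k(\tau)\psi(\tau/\eta)]>\psi(\tau_0/\eta)\M_a[k]\ge0$.
\end{proof}

\begin{lemma}\label{lem:phase}
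Let $1/2\le a<1$. Let $X\ge0$ satisfy $0<\E X^a<\infty$. For $0\le s<a$ define
\[
m_s(\eta)=\E\,\ell_s(|1-\eta X|),\qquad G_s(\eta)=\E\,\ell_s(1+\eta X).
\]
\emph{(a)} As $\epsilon\to0$, $\ \mu\big(\{m_0\ge0\}\cap[\epsilon,1]\big)-(2-2a)\log(1/\epsilon)\to-\infty$.

\emph{(b)} If $a>1/2$ and $d<2a-1$, there are $s\in(0,a)$ and $c>0$ such that $\{m_s\le-c\,G_s\}$ has lower logarithmic density at least $d$.
\end{lemma}

\begin{proof}
We use two classical facts about the upper half-plane \cite[Chapter I]{Garnett}. A bounded harmonic function is the Poisson integral of its boundary values, which exist almost everywhere. A positive harmonic function has finite boundary values almost everywhere, and dominates their Poisson integral.

\emph{Step 1: the average phase.} With principal branches, $G(z)=\E\,\ell_s(1+zX)$ is analytic off $(-\infty,0]$. It is positive and increasing on $(0,\infty)$, and it maps the upper half-plane into itself. So $\frac1\pi\arg G$ is harmonic there, takes values in $(0,1)$, and vanishes on the positive axis. Let $\xi(r)\in[0,1]$ be its boundary value at $-r$. Then
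\begin{equation}\label{eq:exp}
\log G(z)=\log G(1)+\int_0^\infty\Big(\frac1{1+r}-\frac1{z+r}\Big)\xi(r)\,dr ,
\end{equation}
because both sides have the same imaginary part and agree at $z=1$. Take $z=\epsilon<1$ and split the integral at $\epsilon$ and $1$. This gives
\[
\log\frac{G(1)}{G(\epsilon)}\le\int_\epsilon^1\xi\,d\mu+2\log2 .
\]
The ratio $\ell_s(1+\tau)/\tau^a$ is bounded and tends to $0$ as $\tau\to0$. So $G(\epsilon)=o(\epsilon^a)$ by dominated convergence, and therefore
\begin{equation}\label{eq:avg}
\int_\epsilon^1\xi\,d\mu-a\log(1/\epsilon)\to+\infty .
\end{equation}

\emph{Step 2: the boundary modulus is rarely small.} The limit $G^*(\eta)=\lim_{y\downarrow0}G(-\eta+iy)$ may be taken inside the expectation. For $s>0$ this is dominated convergence. For $s=0$, use monotone convergence for the real part and bounded convergence for the imaginary part. In that case the limit is finite almost everywhere, because $\M_a[|m_0|]\le\E X^a\,\M_a\big[\big|\log|1-\tau|\big|\big]<\infty$.

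We claim that for all $\kappa,\Lambda>0$,
\begin{equation}\label{eq:kolm}
\mu\{\eta\in[\Lambda/2,\Lambda]:|G^*(\eta)|<\kappa\,G(\eta)\}\le8\pi\sqrt\kappa .
\end{equation}
The argument is the usual one for Kolmogorov's inequality on conjugate functions. Put $F(z)=(G(\Lambda z)/G(\Lambda))^{-1/2}$. Its argument lies in $(-\pi/2,0)$, so the harmonic function ${\rm Re}(e^{i\pi/4}F)$ is at least $|F|/\sqrt2$. By \eqref{eq:exp},
\[
\log\frac{|G(i\Lambda)|}{G(\Lambda)}\ge-\int_1^\infty\Big(\frac r{1+r^2}-\frac1{1+r}\Big)dr=-\tfrac12\log2 ,
\]
so $|F(i)|\le2^{1/4}$. The Poisson kernel at $i$ is at least $1/(2\pi)$ on $[-1,-1/2]$. Hence
\[
\int_{1/2}^1|F(-r)|\,dr\le2\pi\sqrt2\cdot2^{1/4}\le4\pi .
\]
On the set in \eqref{eq:kolm} we have $|F(-\eta/\Lambda)|>\kappa^{-1/2}$, so Markov's inequality proves the claim. In particular $G^*\ne0$, and thus $G^*=|G^*|e^{i\pi\xi}$, almost everywhere.

\emph{Step 3: the phase decides the sign.} For $s>0$, the boundary value of $(1-\eta X)^s$ has argument $0$ or $\pi s$. After rotation by $e^{-i\pi s/2}$, its real part is $|1-\eta X|^s\cos(\pi s/2)$ in both cases. Hence, almost everywhere,
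\begin{equation}\label{eq:sign}
m_s(\eta)\cos(\pi s/2)={\rm Re}\big(e^{-i\pi s/2}G^*(\eta)\big)=|G^*(\eta)|\cos\big(\pi\xi(\eta)-\pi s/2\big).
\end{equation}
This also holds for $s=0$, where it says $m_0={\rm Re}\,G^*$.

For (a), take $s=0$. By \eqref{eq:sign}, $\xi\le1-\frac12\ind{m_0\ge0}$ almost everywhere. Substituting this into \eqref{eq:avg} gives the claim.

For (b), take $0<s<a-1/2$. By \eqref{eq:avg} and $\xi\le1$, the set $\{\xi\ge1/2+s\}$ has lower logarithmic density at least $(a-\frac12-s)/(\frac12-s)$. Almost everywhere on this set, \eqref{eq:sign} gives $m_s\le-|G^*|\tan(\pi s/2)$. Now apply \eqref{eq:kolm} on each dyadic interval. The set $\{m_s\le-\kappa\tan(\pi s/2)\,G_s\}$ has lower logarithmic density at least
\[
\frac{a-\frac12-s}{\frac12-s}-\frac{8\pi\sqrt\kappa}{\log2}.
\]
This exceeds $d$ when $s$ and $\kappa$ are small enough.
\end{proof}

\end{document}
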